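\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\G}{\mathcal G}
\newcommand{\U}{\mathcal U}
\newcommand{\W}{\mathcal W}
\newcommand{\D}{\mathcal D}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\operatorname{Var}}

\title{Minimax Rates for Nonprobability Survey Samples\\ with Unobserved Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nonprobability sample and a reference survey together identify a finite population mean when the sampling score depends only on observed covariates. For a logit score in a composite H\"older class with entropy exponent $p$, Dai et al.\ (2026) give the rate $n^{-1/(2+p)}\log^2n$, assuming that units participate independently. We remove that assumption and obtain a polynomially faster rate for every $p$, with exponent
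\[
\min\Big\{\frac12,\ \frac4{3(2+p)},\ \frac1{1+p}\Big\}.
\]
Participation may be correlated through unobserved households or networks, the two samples may depend on each other, and the sampling fractions may vanish. No outcome model is assumed. The estimator combines a multiscale fit of the score with a tempered ensemble of residual networks, and it does not split the sample. Lower bounds show that the exponent is the best possible function of $p$, even if dependence is confined to unobserved couples. We also estimate the score itself at the rate $n^{-1/(2+p)}$, with no logarithmic factor and in norms stronger than $L^2$.
\end{abstract}

\section*{R\'esum\'e}
Nous estimons la moyenne d'une population finie \`a l'aide d'un \'echantillon non probabiliste et d'une enqu\^ete de r\'ef\'erence, lorsque les d\'ecisions de participation sont li\'ees par des m\'enages ou des r\'eseaux non observ\'es. Sans mod\`ele pour la variable d'int\'er\^et, nous am\'eliorons d'un facteur polynomial la vitesse de Dai et al.\ (2026). Des bornes inf\'erieures montrent que l'exposant obtenu est optimal sous notre hypoth\`ese d'entropie.

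\section{Introduction}

Volunteer panels are inexpensive, but their members select themselves. A common remedy is to model each unit's probability of participation, called its sampling score, with the help of a probability survey that records the same covariates. The theory for this remedy usually treats participation decisions as independent. In practice partners sign up together and members recruit their friends, and such links are seldom recorded.

Earlier work falls into three groups. The first concerns the two-sample survey problem itself. \citet{CLW} developed doubly robust estimation with parametric models. \citet{Seaman} allowed machine learning by adapting the cross-fitting of \citet{DML}. They require independent participation, known sampling clusters, and a product of score and outcome errors smaller than $n^{-1/2}$. \citet{Dai}, our starting point, fit the logit score by a deep neural network (DNN) and do not need a correct outcome model. Their Theorems 1 and 2 give the rate $\gamma_n\log^2n$ for the score and for the mean. Here $\gamma_n=n^{-1/(2+p)}$ is the regression rate of \citet{SH}, and $p$ is the largest ratio of intrinsic dimension to effective smoothness in the composition.

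The second group improves on plug-in rates for independent, identically distributed data. \citet{R08,R09} treat H\"older classes by higher-order influence functions and prove lower bounds. For general classes, the sharpest bounds we are aware of in the literature are those of \citet{GYCF} and \citet{Gu}, for partially linear models and treatment effects. When only one nuisance function can be learned, their remainder is its approximation error plus its squared stochastic error. For composite classes this gives $n^{-1/2}+n^{-1/(1+p)}$ up to logarithms. These constructions use independent sample splits, which cannot be arranged when the links between units are unknown.

The third group asks when the standard debiased estimator remains valid for correlated units \citep{Balkus,ChenChiang}. It does not address the best attainable rate when the outcome regression cannot be learned.

We determine that rate, and make three contributions. First, we estimate the score at the rate $\gamma_n$ in $L^b$ for every $b<2+p$, under unobserved dependence. Second, in the same setting we estimate the mean with exponent
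\begin{equation}\label{eq:alpha}
\alpha(p)=\begin{cases}1/2,&p\le2/3,\\ 4/\{3(2+p)\},&2/3\le p\le2,\\ 1/(1+p),&p\ge2.\end{cases}
\end{equation}
This exceeds the exponent $1/(2+p)$ of \citet{Dai} for every $p$. Third, we prove lower bounds with the same exponent. Thus for $p\le2/3$ and $p\ge2$ the exponent of \citet{GYCF} and \citet{Gu} can be reached without independence. For $2/3<p<2$ it cannot be reached in general, and the optimal rate is $\gamma_n^{4/3}$.

Section 2 describes the sampling framework. Section 3 gives the estimators and the theorems, Section 4 gives examples, and Section 5 concludes. The regularity conditions and all proofs are in the Appendix.

\section{Basic set-up}

\subsection{The two samples}

Each unit of $\U=\{1,\dots,N\}$ carries fixed values $x_i\in[0,1]^r$ and $y_i\in\mathbb R$. The target is $\mu_y=N^{-1}\sum_iy_i$. We observe $(x_i,y_i)$ on a nonprobability sample $S_A$, and $(x_i,\pi_i^B)$ on a probability sample $S_B$, where $\pi_i^B=\Pr(i\in S_B)>0$. Put $R_i=I(i\in S_A)$ and $\pi_i^A=ER_i$. The score model is
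\begin{equation}\label{eq:model}
\log\frac{\pi_i^A}{1-\pi_i^A}=\log\frac{n_A}N+g_0(x_i),
\end{equation}
where $n_A\in(0,N]$ is a known nominal sample size. The choice $n_A=N$ gives the model of \citet{Dai}. Smaller values allow a vanishing sampling fraction.

For a function $h$ on $\U$, write
\[
Qh=\frac1N\sum_{i\in\U}h_i,\quad Q_Ah=\frac1N\sum_{i\in S_A}\frac{h_i}{\pi_i^A},\quad Q_Bh=\frac1N\sum_{i\in S_B}\frac{h_i}{\pi_i^B},\quad P_Ah=\frac1{n_A}\sum_{i\in S_A}h_i .
\]
We identify sets with their indicators. Let $w_g=n_A/N+e^{-g}$ and $w_0=w_{g_0}$, so that $Q_Ah=P_A(w_0h)$.

In place of independence we assume a Bernstein-type bound for each fixed Horvitz--Thompson mean:
\begin{equation}\label{eq:conc}
E\exp\{n(Q_\bullet-Q)h\}\le\exp(nQh^2)\quad\text{for all }h:\U\to[-1,1]\text{ and }\bullet\in\{A,B\}.
\end{equation}
The number $n$ is an effective sample size. Lemma \ref{lem:design} verifies \eqref{eq:conc} for standard designs and for unobserved clusters and networks. Nothing is assumed about the dependence between $S_A$ and $S_B$.

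\subsection{Existing estimators of the finite population mean}

Apart from normalization, the weighted, imputed and doubly robust estimators of \citet{CLW} and \citet{Dai} all have the form $P_A\{\hat w(y-\hat m)\}+Q_B\hat m$. The error of such an estimator is
\begin{equation}\label{eq:decomp}
P_A\{(\hat w-w_0)(y-\hat m)\}+(Q_A-Q)y-(Q_A-Q)\hat m+(Q_B-Q)\hat m .
\end{equation}
\citet{Dai} bound the first term by the Cauchy--Schwarz inequality, so their mean inherits the rate of their score. A richer $\hat m$ can make this term much smaller, even if $\hat m$ is inconsistent. The cost is overfitting in the last two terms, which we must control without sample splitting.

\section{Methodology and asymptotic properties}

Let $g_0$ belong to a known class $\G$ whose sup-norm covering numbers $\mathcal N(a,\G)$ satisfy, for some $p>0$,
\begin{equation}\label{eq:entropy}
\sup_{g\in\G}\|g\|_\infty\le M,\qquad\log\mathcal N(a,\G)\le Ka^{-p}\quad(0<a\le1).
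\end{equation}
Put $W=1+e^M$, so that $1/W\le w_g\le W$. With $\alpha(p)$ as in \eqref{eq:alpha}, define
\[
\gamma_n=n^{-1/(2+p)},\qquad
\epsilon=\epsilon_n=\begin{cases}n^{-\alpha(p)},&p\notin\{2/3,2\},\\ n^{-\alpha(p)}\log^{2/3}n,&p\in\{2/3,2\}.\end{cases}
\]
For $n\ge3$ we have $n^{-1/2}\le\epsilon\le1$.

\subsection{Estimation of sampling scores}

Let $a_j=W2^{-j}$. Choose sup-norm $a_j$-nets $\W_j$ of $\{w_g:g\in\G\}$ with $\W_0=\{0\}$ and $\log|\W_j|\le C2^{jp}$. If the members of $\G$ are continuous, the nets can be taken to consist of ReLU networks. Let $\mathcal S_j$ be the family of sets $\{x:v(x)-v'(x)>3a_j\}$ with $v,v'\in\W_j$. With $J_0=\lceil\log_2n\rceil$, define
\[
\Delta(w)=\max_{1\le j\le J_0}\ \max_{S\in\mathcal S_j}\ \frac n{2^{j(1+p)}}\Big\{|P_A(w1_S)-Q_BS|-\frac{a_j}4P_AS\Big\}_+ .
\]
Take $\hat g\in\G$ with $\Delta(w_{\hat g})\le\inf_{g\in\G}\Delta(w_g)+1$, and set $\hat w=w_{\hat g}$. The choice can be made measurably from a countable dense subset of $\G$. This is a multiscale, variance-sensitive version of the minimum distance estimator of \citet{Yat}.

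\subsection{Augmented estimation by a tempered network ensemble}

Suppose that $Q|y|^s$ is bounded for some $s\ge2$. Split the outcome by magnitude as $y=\sum_{l\ge0}2^lz_l$, where
\[
z_0=yI(|y|\le1),\qquad z_l=2^{-l}yI(2^{l-1}<|y|\le2^l)\quad(l\ge1).
\]
Then $|z_l|\le1$ and $Q|z_l|\le C\rho_l$, where $\rho_l=2^{-ls}$. We retain the layers with $\rho_l\ge\epsilon^2$ and fit each separately.

Fix a retained layer and drop the index $l$. Let $J\ge0$ be the largest integer with $2^{Jp}\le n\epsilon\sqrt\rho$, and put
\[
\beta=\frac{n\epsilon}{10W\sqrt\rho},\qquad b_j=2^{-j}\min\{1,(2^j\gamma_n)^{(2+p)/4}\},\qquad t_j=\frac{2^{jp/2}}{\beta^{1/2}\rho^{1/4}b_j}.
\]
With $T_j(u)=\operatorname{sign}(u)(|u|-3a_j)_+$, define the finite symmetric families
\[
\Psi_j=\{T_j(v-v')-T_{j-1}(u-u'):v,v'\in\W_j,\ u,u'\in\W_{j-1}\},\qquad1\le j\le J .
\]
A \emph{block} is a pair $(j,\psi)$ with $\psi\in\Psi_j$. It maps a function $f$ to $f+t_j\psi$ clipped to $[-1,1]$, and it has weight $\varpi_j=2^{-j-1}/|\Psi_j|$. A \emph{network} $\omega$ is a finite sequence of blocks. Its output $f_\omega$ results from applying them in order to the zero function, and its weight $\varpi(\omega)$ is the product of their weights. The empty network has weight one. The block weights sum to at most $1/2$, so $\sum_\omega\varpi(\omega)\le2$. If the nets consist of ReLU networks, each $f_\omega$ is a residual ReLU network.

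Define a loss, a Gibbs distribution on networks, and a predictor by
\[
\ell_\omega=\tfrac14f_\omega^4-zf_\omega,\qquad\hat\Pi(\omega)\propto\varpi(\omega)\exp(-\beta P_A\ell_\omega),\qquad\hat m=\sum_\omega\hat\Pi(\omega)f_\omega^3 .
\]
The quartic loss is what allows outcomes with only two moments. Restoring the layer index, our estimator is
\[
\hat\mu=\sum_{l:\,\rho_l\ge\epsilon^2}2^l\big[P_A\{\hat w(z_l-\hat m_l)\}+Q_B\hat m_l\big].
\]

The construction draws on two known ideas. Residuals that are nearly orthogonal to a class of functions are called multiaccurate \citep{HJ}, and \citet{Kim} used this property as a substitute for propensity weighting. That loss minimization over extendable networks produces it was observed by \citet{Bla}. The second idea is to control overfitting by comparing a Gibbs distribution with its population version \citep{Cat,Lever}; see also \citet{XR}. Our $\beta$ balances these two effects.

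\subsection{Asymptotic properties}

The H\"older ball $\mathcal H_d^\gamma(\mathbb D,M)$ contains the functions on $\mathbb D\subset\mathbb R^d$ whose $\gamma$-H\"older norm is at most $M$, with $\gamma=1$ meaning Lipschitz. A \emph{composite class} consists of the functions $h_q\circ\cdots\circ h_0$ on $[0,1]^r$ of the following kind. Each $h_i$ maps a cube in $[-M,M]^{d_i}$ into the next such cube, with $d_0=r$ and $d_{q+1}=1$. Each coordinate of $h_i$ depends on at most $\tilde d_i$ variables and has $\gamma_i$-H\"older norm at most $M$. This is the class in \citet{SH} and \citet{Dai}. By Lemma \ref{lem:class}, it satisfies \eqref{eq:entropy} with
\begin{equation}\label{eq:p}
p=\max_i\tilde d_i/\tilde\gamma_i,\qquad\tilde\gamma_i=\gamma_i\prod_{k>i}(\gamma_k\wedge1),
\end{equation}
so our $\gamma_n$ agrees with theirs.

\begin{theorem}[Convergence rate of $\hat g$]\label{thm:g}
Under Assumptions A and B and Condition C,
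\[
E\,Q\{|\hat g-g_0|>a\}\le C(\gamma_n/a)^{2+p}\qquad(a>0).
\]
Consequently $E\,Q|\hat g-g_0|^b\le C_b\gamma_n^b$ for $0<b<2+p$. If the $x_i$ are independent draws from a distribution $P_X$ and the assumptions hold given the population, both bounds also hold with $P_X$ in place of $Q$.
\end{theorem}

\begin{theorem}[Convergence rate of $\hat\mu$]\label{thm:mu}
Under Assumptions A and B and Conditions C and D,
\[
E|\hat\mu-\mu_y|\le\begin{cases}C\epsilon_n,&s>2,\\ C\epsilon_n\log n,&s=2.\end{cases}
\]
The constant depends only on $p,K,M,s$ and the bound on $Q|y|^s$.
\end{theorem}

For the lower bound, let $\mathcal M_N(\G)$ be the following submodel. The outcomes satisfy $|y_i|\le1$. Model \eqref{eq:model} holds with $n_A=N$ and $g_0\in\G$. The population is divided into unobserved groups of at most two units, and different groups participate independently. Finally $S_B=\U$, and the estimator sees $(x_i,R_i,R_iy_i)$ for every unit. By Lemma \ref{lem:design}, \eqref{eq:conc} holds with $n=N/(4W)$.

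We also need the class of additive functions with a piecewise linear link,
\[
\G_p=\Big\{x\mapsto\big||f_1(x_1)+f_2(x_2)|-b\big|:\ f_1,f_2\in\mathcal H_1^{1/p}([0,1],1),\ b\in[0,1]\Big\},
\]
where $x_1,x_2$ here denote the two coordinates of $x$. It satisfies \eqref{eq:entropy} with exponent $p$. For $p\ge1$ it lies in a composite class with the same exponent (Lemma \ref{lem:class}).

\begin{theorem}[Optimality of the exponent]\label{thm:lower}
Let $\G$ satisfy \eqref{eq:entropy}, and suppose that one of the following holds:
\begin{itemize}
\item[(i)] $p\le2/3$ and $\G$ is nonempty;
\item[(ii)] $p\ge2$ and $\G$ is a composite class with exponent \eqref{eq:p}, with $M$ large enough and $\tilde d_i\le\min(d_0,\dots,d_i)$ for some maximizing index $i$;
\item[(iii)] $p>0$ is arbitrary and $\G\supseteq\G_p$.
\end{itemize}
Then there is $c>0$ such that, for all large $N$,
\[
\inf_{\tilde\mu}\ \sup_{\mathcal M_N(\G)}E|\tilde\mu-\mu_y|\ge cN^{-\alpha(p)} .
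\]
\end{theorem}

In these cases Theorems \ref{thm:mu} and \ref{thm:lower} match up to constants when $s>2$ and $p\notin\{2/3,2\}$. Otherwise they match up to logarithmic factors.

\section{Examples}

Table \ref{tab} compares exponents for four score models. In each row the new exponent is minimax.

\begin{table}[h]
\centering
\caption{Exponent of $1/n$ in the error for the population mean}\label{tab}
\begin{tabular}{lccc}
\toprule
Logit sampling score&$p$&\citet{Dai}&Theorem \ref{thm:mu}\\
\midrule
Additive, components of smoothness 2&$1/2$&$2/5$&$1/2$\\
Lipschitz link and additive components&$1$&$1/3$&$4/9$\\
Smoothness 2 in four covariates&$2$&$1/4$&$1/3$\\
Lipschitz in four covariates&$4$&$1/6$&$1/5$\\
\bottomrule
\end{tabular}
\end{table}

Poisson, simple random, stratified random and rejective sampling have negatively associated indicators \citep{JP}, so Lemma \ref{lem:design} applies to them with $\kappa=1$. If such a design selects clusters of at most $\kappa$ units, the lemma applies after the members of each cluster are placed in different sets. If the indicators have a dependency graph of maximum degree below $\kappa$, a proper colouring supplies the sets. When the inclusion probabilities are of orders $n_A/N$ and $n_B/N$, we may therefore take $n\asymp\min(n_A,n_B)/\kappa$. The estimator does not use the clusters or the graph.

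\section{Concluding remarks and discussion}

A population mean can be estimated polynomially faster than its sampling score, with no outcome model and no knowledge of which participation decisions are linked. The limit on this gain comes from an exact ambiguity: correlation within couples can imitate a small association between score and outcome. In our lower bound that correlation depends on the couple's outcomes, although each marginal score depends only on $x_i$. Faster rates may be possible if such dependence is excluded.

Our estimator differs from those of \citet{Dai}. It uses $\G$ and $n$, and we make no claim that it can be computed efficiently. For $2/3<p<2$ the exponent is optimal under \eqref{eq:entropy}, but particular classes may admit a better one. For $2/3<p<1$ our lower bound does not cover a composite class with exponent $p$. Interval estimation is also left open.

\appendix
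\section{Appendix}
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

We list the conditions, prove six lemmas, and then prove the theorems. The letters $c,C$ denote positive constants that depend only on the fixed parameters of the model.

\subsection{Regularity conditions}

\noindent\textbf{Assumption A.} Model \eqref{eq:model} holds with $g_0\in\G$.

\smallskip\noindent\textbf{Assumption B.} The class $\G$ satisfies \eqref{eq:entropy}.

\smallskip\noindent\textbf{Condition C.} Inequality \eqref{eq:conc} holds for a known $n\in[3,N]$.

\smallskip\noindent\textbf{Condition D.} $Q|y|^s\le M_y$ for a known $s\ge2$ and a constant $M_y$.

\medskip
The hypotheses of \citet{Dai} imply Assumptions A and B, Condition D with $s=2$, and Condition C for $S_A$ with $n\asymp N$. We do not need their independence assumption A3, their nonvanishing sampling fractions C1, or their conditions on a working regression.

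For $S_B$, Condition C replaces their C4 and C8; we do not claim that it follows from them. Their C8 postulates an $O_p(N^{-1/2})$ bound uniformly over a growing network class and is not verified there for any design. It fails for Bernoulli sampling with probability $1/2$ once the class realizes all zero--one patterns on $k\to\infty$ equal groups of units, because the supremum is then at least of order $\sqrt{k/N}$.

We treat $N$ as known for convenience. The proof of Theorem \ref{thm:mu} uses $Q1=1$ only through $Q1\le1$. One may therefore replace $N$ throughout the definitions by an upper bound of the same order and divide $\hat\mu$ by $Q_B1$. The rate then holds in probability.

\subsection{Lemma 1 and proof}

\begin{lemma}\label{lem:design}
Let a sample have indicators $I_i$ with means $\pi_i\ge\pi_{\min}>0$. Suppose that $\U$ can be divided into $\kappa$ sets, within each of which the $I_i$ are independent or, more generally, negatively associated. Then \eqref{eq:conc} holds for this sample whenever $n\le N\pi_{\min}/(2\kappa)$.
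\end{lemma}

\begin{proof}
Put $u_i=2\kappa nh_i/(N\pi_i)\in[-1,1]$ and split each set by the sign of $u_i$. On each of the $2\kappa$ resulting sets, the functions $e^{u_i(I_i-\pi_i)}$ are positive and monotone in the same direction. Negative association bounds the mean of their product by the product of their means. Also $\log Ee^{u_i(I_i-\pi_i)}\le\pi_i(e^{u_i}-1-u_i)\le\pi_iu_i^2$. H\"older's inequality across the sets gives
\[
\log E\exp\Big\{\frac1{2\kappa}\sum_iu_i(I_i-\pi_i)\Big\}\le\frac1{2\kappa}\sum_i\pi_iu_i^2\le nQh^2.\qedhere
\]
\end{proof}

\subsection{Lemma 2 and proof}

Call $\G$ \emph{$p$-rich} if, for all small $a>0$, there are at least $ca^{-p}$ points on which $\G$ realizes every assignment of values in $[0,a]$. The next lemma collects standard facts, following the constructions of \citet{SH}.

\begin{lemma}\label{lem:class}
(a) A composite class satisfies \eqref{eq:entropy} with $p$ as in \eqref{eq:p}. It is $p$-rich if $M$ is large enough and $\tilde d_i\le\min(d_0,\dots,d_i)$ for a maximizing index $i$.

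(b) The class $\G_p$ satisfies \eqref{eq:entropy} and is $p$-rich. For $p\ge1$ it lies in a composite class with exponent $p$.
\end{lemma}

\begin{proof}
We use two classical results. A $\gamma$-H\"older function on a cube extends to $\mathbb R^d$ with its norm multiplied by at most $C(d,\gamma)$ \citep[Chapter VI]{Stein}. A $\gamma$-H\"older ball on a fixed $d$-dimensional cube has $\log\mathcal N(\eta)\le C\eta^{-d/\gamma}$ \citep[Theorem 2.7.1]{VW}.

(a) Put $B_i=\prod_{k>i}(\gamma_k\wedge1)$ and $\eta_i=a^{1/B_i}$. Extend each coordinate of $h_i$ to $[-M,M]^{\tilde d_i}$, approximate it from an $\eta_i$-net, and clip the approximation to $[-M,M]$. An input error $\delta$ at layer $i$ gives an output error of at most $\eta_i+C\delta^{\gamma_i\wedge1}$. Since $\eta_{i-1}^{\gamma_i\wedge1}=\eta_i$, the error after layer $i$ is at most $C\eta_i$, and the final error is at most $Ca$. The logarithm of the number of choices, including the active variables, is at most $C\sum_ia^{-\tilde d_i/\tilde\gamma_i}\le Ca^{-p}$.

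For richness, let the layers before $i$ pass on the first $\tilde d_i$ coordinates. Let layer $i$ be a sum of disjoint nonnegative smooth bumps on a grid of spacing $\delta$, with arbitrary heights in $[0,c\delta^{\gamma_i}]$. Let each later layer $k$ apply $u\mapsto u^{\gamma_k\wedge1}$ to its first coordinate. The composition takes arbitrary values in $[0,c'\delta^{\tilde\gamma_i}]$ at a number of points of order $\delta^{-\tilde d_i}$. Choose $\delta$ with $c'\delta^{\tilde\gamma_i}=a$.

(b) The map from $(f_1,f_2,b)$ to $\G_p$ is Lipschitz, which gives \eqref{eq:entropy}. Disjoint bumps show that $\mathcal H_1^{1/p}([0,1],1)$ realizes arbitrary values in $[-a,a]$ at $ca^{-p}$ points. Taking $f_2=0$ and $b=0$ gives richness. Finally, use the layers $(f_1,f_2)$, $(u,v)\mapsto u+v$ and $u\mapsto||u|-b|$, with smoothness $(1/p,2,1)$ and intrinsic dimensions $(1,2,1)$. The ratios in \eqref{eq:p} are $p,1,1$.
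\end{proof}

\subsection{Lemma 3 and proof}

\begin{lemma}\label{lem:pilot}
Let $\theta=\hat w-w_0$. Under Assumptions A and B and Condition C, there is a random variable $Z\ge1$ with $EZ\le C$ such that
\[
(P_A+Q)\{|\theta|>a\}\le Z\min\{1,(\gamma_n/a)^{2+p}\}\qquad\text{for all }a>0.
\]
\end{lemma}

\begin{proof}
Put $\lambda_j=2^{-j-4}$. Let $Z_0\ge0$ be the smallest number such that
\begin{equation}\label{eq:dev}
|Q_\bullet S-QS|\le\lambda_jQS+\delta_j,\qquad\delta_j=\frac{Z_02^{jp}}{n\lambda_j},
\end{equation}
for both samples, all $1\le j\le J_0$ and all $S\in\mathcal S_j$. Apply \eqref{eq:conc} to $\pm\lambda_j1_S$. Markov's inequality and a union bound give $\Pr(Z_0>u)\le4\sum_{j\ge1}\exp\{(C-u)2^{jp}\}$. Hence $EZ_0\le C$.

Since $Q_AS\le WP_AS$, inequality \eqref{eq:dev} implies
\begin{equation}\label{eq:QS}
QS\le2WP_AS+2\delta_j .
\end{equation}
It follows that $|Q_AS-Q_BS|\le2\lambda_jQS+2\delta_j\le a_jP_AS/4+3\delta_j$. Thus $\Delta(w_0)\le48Z_0$ and $\Delta(\hat w)\le48Z_0+1$.

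Write $[w]_j$ for a nearest element of $\W_j$ to $w$, and take $S=\{[\hat w]_j-[w_0]_j>3a_j\}\in\mathcal S_j$. Then $\{\theta>5a_j\}\subseteq S\subseteq\{\theta>a_j\}$, and so
\[
a_jP_AS\le P_A(\theta1_S)\le\frac{a_j}2P_AS+(96Z_0+1)\frac{2^{j(1+p)}}n .
\]
Combine this with \eqref{eq:QS}, and repeat the argument with $\hat w$ and $w_0$ exchanged. We obtain
\[
(P_A+Q)\{|\theta|>5a_j\}\le C(Z_0+1)(2^j\gamma_n)^{2+p}\qquad(1\le j\le J_0).
\]
Monotonicity gives the bound $C(Z_0+1)(\gamma_n/a)^{2+p}$ for $5a_{J_0}\le a\le W$. For $a>W$ the set is empty. For $a<5a_{J_0}\le5W\gamma_n$, the total mass $P_A1+1$ is a sufficient bound. So $Z=C(1+Z_0+P_A1)$ works, and $EP_A1\le W$.
\end{proof}

\subsection{Lemma 4 and proof}

In Lemmas \ref{lem:balance} and \ref{lem:overfit} we work under the hypotheses of Theorem \ref{thm:mu} and fix a retained layer. Brackets $\langle\cdot\rangle$ denote averages over $\omega\sim\hat\Pi$. Since $n^{-1/2}\le\epsilon\le\sqrt\rho$, we have
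\begin{equation}\label{eq:beta}
\frac\beta n\le\frac1{10W},\qquad\frac{\beta\rho}n\le\epsilon\sqrt\rho,\qquad\frac1\beta\le10W\epsilon\sqrt\rho\le10W\rho .
\end{equation}
Put $V=4P_A|z|+3/\beta$, so that $EV\le C\rho$.

\begin{lemma}\label{lem:balance}
For every realized sample, $\langle P_A\ell_\omega\rangle\le(\log2)/\beta$ and $\langle P_Af_\omega^4\rangle\le V$. Moreover, for $1\le j\le J$ and $\psi\in\Psi_j$,
\[
|P_A\{\psi(z-\hat m)\}|\le2t_j(VP_A\psi^4)^{1/2}+t_j^3P_A\psi^4+\frac{C2^{jp}}{\beta t_j}.
\]
\end{lemma}

\begin{proof}
The empty network has zero loss, so the normalizing constant of $\hat\Pi$ is at least one. Hence $\langle\exp(\beta P_A\ell_\omega)\rangle\le\sum_\omega\varpi(\omega)\le2$, and Jensen's inequality gives the first claim. The second follows from $f_\omega^4\le4(\ell_\omega+|z|)$.

Let $\omega^+$ be $\omega$ followed by the block $(j,\psi)$, and put $\phi=t_j\psi$. The convex function $f\mapsto f^4/4-zf$ has its minimum in $[-1,1]$, so clipping cannot increase it. Expanding the fourth power and using $f\phi^3\le(f^2\phi^2+\phi^4)/2$ gives
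\[
\ell_\omega-\ell_{\omega^+}\ge\phi(z-f_\omega^3)-2f_\omega^2\phi^2-\phi^4 .
\]
The map $\omega\mapsto\omega^+$ is injective. Therefore
\[
1\ge\sum_\omega\hat\Pi(\omega^+)=\varpi_j\big\langle e^{\beta P_A(\ell_\omega-\ell_{\omega^+})}\big\rangle\ge\varpi_je^{\beta\langle P_A(\ell_\omega-\ell_{\omega^+})\rangle}.
\]
These two displays and the Cauchy--Schwarz inequality yield
\[
P_A\{\phi(z-\hat m)\}\le2(VP_A\phi^4)^{1/2}+P_A\phi^4+\beta^{-1}\log(1/\varpi_j).
\]
Now $\log(1/\varpi_j)\le C2^{jp}$. Divide by $t_j$, and apply the same bound to $-\psi\in\Psi_j$.
\end{proof}

\subsection{Lemma 5 and proof}

\begin{lemma}\label{lem:overfit}
For $\bullet\in\{A,B\}$, we have $E|(Q_\bullet-Q)\hat m|\le C\epsilon\sqrt\rho$.
\end{lemma}

\begin{proof}
Put $Ph=EP_Ah=Q(h/w_0)$, and define the nonrandom distribution $\Pi^*(\omega)\propto\varpi(\omega)e^{-\beta P\ell_\omega}$. Let $\KL$ be the Kullback--Leibler divergence of $\hat\Pi$ from $\Pi^*$, and set
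\[
G=E\langle(P-P_A)\ell_\omega\rangle,\qquad U=E\langle P(\ell_\omega+2|z|)\rangle .
\]
All three are finite because $|\ell_\omega|\le5/4$. By definition,
\[
\KL=\beta\langle(P-P_A)\ell_\omega\rangle-\log\sum_\omega\Pi^*(\omega)e^{\beta(P-P_A)\ell_\omega}.
\]
By Jensen's inequality the logarithm is at least $\beta\sum_\omega\Pi^*(\omega)(P-P_A)\ell_\omega$, which has mean zero. Hence
\begin{equation}\label{eq:KL}
E\,\KL\le\beta G .
\end{equation}

Let $h_\omega:\U\to[-1,1]$ be nonrandom and let $|\lambda|\le1$. The variational inequality $\langle X_\omega\rangle\le\KL+\log\sum_\omega\Pi^*(\omega)e^{X_\omega}$ gives
\begin{equation}\label{eq:DV}
n\lambda\langle(Q_\bullet-Q)h_\omega\rangle\le\KL+n\lambda^2\langle Qh_\omega^2\rangle+\log\Upsilon,
\end{equation}
where $\Upsilon=\sum_\omega\Pi^*(\omega)\exp\{n\lambda(Q_\bullet-Q)h_\omega-n\lambda^2Qh_\omega^2\}$. By \eqref{eq:conc}, $E\Upsilon\le1$. Thus $E\log\Upsilon\le0$ and $E(\log\Upsilon)_+\le1$.

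First apply \eqref{eq:DV} to sample $A$, with $h_\omega=\ell_\omega/(2Ww_0)$ and $\lambda=-4W\beta/n$. Since $\ell_\omega\ge-|z|$, we have $\ell_\omega^2\le\frac54(\ell_\omega+2|z|)$. Taking expectations gives
\[
2\beta G\le E\,\KL+5W\beta^2U/n .
\]
By \eqref{eq:KL} and \eqref{eq:beta}, $G\le5W\beta U/n\le U/2$. Lemma \ref{lem:balance} gives $U\le G+1/\beta+2WQ|z|\le U/2+C\rho$. Therefore
\[
U\le C\rho,\qquad E\,\KL\le C\beta^2\rho/n,\qquad E\langle Qf_\omega^6\rangle\le4WU\le C\rho .
\]
Now apply \eqref{eq:DV} to either sample, with $h_\omega=f_\omega^3$ and $\lambda=\pm\beta/n$. This gives $E|(Q_\bullet-Q)\hat m|\le C\beta\rho/n+2/\beta$, and \eqref{eq:beta} finishes the proof.
\end{proof}

\subsection{Lemma 6 and proof}

The lower bounds use cells in which dependence is confounded with heterogeneity. This kind of ambiguity goes back to true and apparent contagion in \citet{Feller}.

Fix an integer $L\ge2$ and $a\in(0,1]$ with $La^2\le1\le La$. Let $\nu_0$ be the uniform distribution of $\vartheta=(g,t,\xi)$ on the box
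\[
[0,a]\times[-\tfrac14,\tfrac14]\times[-\tfrac1{128},\tfrac1{128}].
\]
Put $\pi=\sigma(g)=1/(1+e^{-g})\in[1/2,3/4]$. A \emph{cell} with parameter $\vartheta$ consists of $2L$ units with a common covariate value, matched uniformly at random into $L$ couples. The outcomes are independent signs with $\Pr(y_i=y)=\eta(y)=(1+yt/\pi)/2\ge1/4$. Given the outcomes and the matching, the couples participate independently. Within a couple,
\[
ER_1=ER_2=\pi,\qquad\operatorname{Cov}(R_1,R_2)=\frac{\xi(y_1+y_2)}{8\eta(y_1)\eta(y_2)} .
\]
The covariance is at most $1/32$ in absolute value. This therefore defines a distribution in which each value of $(R_1,R_2)$ has probability at least $1/32$.

Let $F_\vartheta$ be the probability mass function of the cell's data $(R_iy_i)\in\{0,\pm1\}^{2L}$. Put $\bar F=\int F_\vartheta\,d\nu_0$ and
\[
\tau(\vartheta)=E\{y_i(1-2R_i)\}=t(e^{-g}-1),\qquad|\tau|\le a .
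\]

\begin{lemma}\label{lem:cell}
There are distributions $\nu_+$ and $\nu_-$ on the box, under each of which $g$ is uniform, with the following properties.
\begin{itemize}
\item[(a)] $\int F_\vartheta\,d\nu_\pm=\bar F$.
\item[(b)] $\int\tau\,d\nu_\pm=\mp\delta_0$, where $\delta_0\ge c/L$.
\item[(c)] The law $F_g^\pm$ of the data given $g$ satisfies $\chi^2(F_g^\pm,\bar F)\le C\{La^2+(La)^{-2}\}$ for every $g$.
\end{itemize}
The constants are absolute.
\end{lemma}

\begin{proof}
Let $u$ and $v$ be generating variables for the numbers of observations equal to $1$ and $-1$. Put $X=(u+v)/2-1$ and $Y=(u-v)/2$. One unit has generating function $h=1+\pi X+tY$. A couple has generating function
\[
\Phi=h^2+\tfrac\xi4\{(u-1)^2-(v-1)^2\}=h^2+\xi XY .
\]
Differentiating and substituting $h^2=\Phi-\xi XY$ gives
\[
\partial_\pi\partial_t\Phi^L=4L(L-1)\Phi^{L-2}h^2XY+2L\Phi^{L-1}XY=(4L-2)\partial_\xi\Phi^L-4\xi\partial_\xi^2\Phi^L .
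\]
By exchangeability, each value of $F_\vartheta$ is a fixed multiple of a coefficient of $\Phi^L$. Hence $\D F_\vartheta=0$, where
\[
\D=\partial_g\partial_t-\sigma'(g)\{(4L-2)\partial_\xi-4\xi\partial_\xi^2\}.
\]
Let $\varphi=\varphi_1(g/a)\varphi_2(t,\xi)$, where $\varphi_1,\varphi_2$ are fixed, smooth, nonnegative and nonzero, and $\varphi$ has compact support in the interior of the box. The formal adjoint of $\D$ gives
\[
\D^*\varphi=\partial_g\partial_t\varphi+\sigma'(g)\{(4L-2)\partial_\xi\varphi+4\partial_\xi^2(\xi\varphi)\}.
\]
This function is bounded by $C(1/a+L)\le2CL$, and it integrates to zero in $(t,\xi)$ for every $g$. For a small absolute constant $c_0$, the measures
\[
d\nu_\pm=(1\pm c_0L^{-1}\D^*\varphi)\,d\nu_0
\]
are therefore probability distributions with uniform $g$. Integration by parts and $\D F_\vartheta=0$ give (a). Since $\int\tau\,d\nu_0=0$ and $\D\tau=-e^{-g}$, part (b) holds with $\delta_0=c_0L^{-1}\int\varphi e^{-g}\,d\nu_0$.

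For (c), abbreviate $F=F_{(g,t,\xi)}$ and $F'=F_{(g',t,\xi)}$. Integrating by parts in $(t,\xi)$ only, and using $\D F=0$ again, we find
\[
F_g^\pm-\bar F=\int\Big\{F-F'\pm\frac{c_0}L\big(F\,\partial_g\partial_t\varphi+\partial_gF\,\partial_t\varphi\big)\Big\}\,d\nu_0(g',t,\xi),
\]
where the derivatives of $\varphi$ are evaluated at $(g,t,\xi)$. Also $\bar F=\int F'\,d\nu_0$. Joint convexity of $(u,v)\mapsto u^2/v$ gives
\begin{equation}\label{eq:chi}
\chi^2(F_g^\pm,\bar F)\le C\sup_{g',t,\xi}\sum\frac{(F-F')^2+(La)^{-2}F^2+L^{-2}(\partial_gF)^2}{F'},
\end{equation}
where the sum runs over the values of the data.

Let $f$ and $f'$ be the corresponding mass functions for one couple. They are at least $1/512$ and have bounded derivatives in the parameters. Since $\sum\partial_gf=0$,
\[
A_0=\sum\frac{f^2}{f'}\le1+Ca^2,\qquad A_1=\Big|\sum\frac{f\,\partial_gf}{f'}\Big|\le Ca,\qquad A_2=\sum\frac{(\partial_gf)^2}{f'}\le C .
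\]
The laws $F$ and $F'$ are the averages of $f^{\otimes L}$ and $f'^{\otimes L}$ over permutations of the units. The same convexity and $La^2\le1$ therefore give
\[
\sum\frac{F^2}{F'}\le A_0^L\le1+CLa^2,\qquad\sum\frac{(\partial_gF)^2}{F'}\le LA_2A_0^{L-1}+L^2A_1^2A_0^{L-2}\le CL .
\]
Insert these bounds in \eqref{eq:chi}, and use $\sum(F-F')^2/F'=\sum F^2/F'-1$ and $1/L\le(La)^{-2}$.
\end{proof}

\subsection{Proof of Theorem 1}

Since $|\hat g-g_0|\le e^M|\theta|$, the tail bound follows from Lemma \ref{lem:pilot}. Integrating $ba^{b-1}\min\{1,C(\gamma_n/a)^{2+p}\}$ over $a>0$ gives the moment bound.

For independent $x_i\sim P_X$ and $n\le N$, we have $E\exp\{n(Q-P_X)h\}\le\exp(nP_Xh^2)$ whenever $|h|\le1$. The union bound used for \eqref{eq:dev} then gives $P_XS\le2QS+2\delta_j$ for all the sets involved, after enlarging $Z_0$ while keeping $EZ_0\le C$. With this inequality added to \eqref{eq:QS}, Lemma \ref{lem:pilot} holds for $P_X$ as well.\hfill$\square$

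\subsection{Proof of Theorem 2}

We first show that every retained layer satisfies
\begin{equation}\label{eq:layer}
E\big|P_A\{\hat w(z-\hat m)\}+Q_B\hat m-Qz\big|\le C\epsilon\sqrt\rho .
\end{equation}
Use \eqref{eq:decomp} with $z$ in place of $y$. Expanding \eqref{eq:conc} at $h=\lambda z$ as $\lambda\to0$ gives $\Var(Q_Az)\le2Qz^2/n\le C\rho\epsilon^2$. Lemma \ref{lem:overfit} controls the last two terms of \eqref{eq:decomp}. It remains to bound $P_A\{\theta(z-\hat m)\}$.

Put $\theta_j=T_j([\hat w]_j-[w_0]_j)$. Then $\theta_0=0$, $|\theta-\theta_j|\le5a_j$, and $\theta_j$ vanishes where $|\theta|\le a_j$. The increment $\psi_j=\theta_j-\theta_{j-1}$ belongs to $\Psi_j$, is bounded by $15a_j$, and vanishes where $|\theta|\le a_j$. Lemma \ref{lem:pilot} gives $P_A\psi_j^4\le CZb_j^4$.

Lemma \ref{lem:balance} holds simultaneously for all members of $\Psi_j$, so it applies to the random function $\psi_j$. Since $E(VZ)^{1/2}\le C\sqrt\rho$,
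\[
E|P_A\{\psi_j(z-\hat m)\}|\le C\Big(t_jb_j^2\sqrt\rho+t_j^3b_j^4+\frac{2^{jp}}{\beta t_j}\Big).
\]
The first and third terms in parentheses both equal $\rho^{1/4}\beta^{-1/2}b_j2^{jp/2}$. The second is this quantity multiplied by $2^{jp}/(\beta\rho)$, which is at most $10W$ for $j\le J$. Thus
\begin{equation}\label{eq:inc}
E|P_A\{\psi_j(z-\hat m)\}|\le C\Big(\frac\rho{n\epsilon}\Big)^{1/2}b_j2^{jp/2}\qquad(1\le j\le J).
\end{equation}

Next consider the remainder $\theta-\theta_J$, which is at most $5\min(a_J,|\theta|)$ in absolute value. Lemma \ref{lem:pilot} gives
\[
P_A(\theta-\theta_J)^4\le CZ\int_0^{a_J}a^3\min\{1,(\gamma_n/a)^{2+p}\}\,da\le\begin{cases}CZb_J^4,&p<2,\\ CZ2^{-4J},&p\ge2.\end{cases}
\]
By Jensen's inequality $|\hat m|^{4/3}\le\langle f_\omega^4\rangle$, so $P_A|z-\hat m|^{4/3}\le CV$. Also $E(Z^{1/4}V^{3/4})\le C\rho^{3/4}$ and $2^{(J+1)p}>n\epsilon\sqrt\rho$. For $p<2$, H\"older's inequality therefore gives
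\[
E|P_A\{(\theta-\theta_J)(z-\hat m)\}|\le Cb_J\rho^{3/4}\le C\Big(\frac\rho{n\epsilon}\Big)^{1/2}b_J2^{Jp/2}.
\]
For $p\ge2$ we have $n\epsilon^{1+p}\ge1$, and the same expectation is at most
\[
C2^{-J}\rho^{3/4}\le C(n\epsilon)^{-1/p}\rho^{3/4-1/(2p)}\le C\epsilon\sqrt\rho .
\]
Adding \eqref{eq:inc} over $j$, we obtain in both cases
\[
E|P_A\{\theta(z-\hat m)\}|\le C\sqrt\rho\,\Big(\epsilon+\frac D{\sqrt{n\epsilon}}\Big),
\]
where
\[
D=\sum_{j=0}^Jb_j2^{jp/2}=\sum_{j=0}^J\min\big\{2^{j(p/2-1)},\ n^{-1/4}2^{j(3p-2)/4}\big\}.
\]
The two expressions in the minimum cross at $2^j=1/\gamma_n$, and $2^{Jp}\le n\epsilon\le n$. Summing the geometric series gives
\[
D\le C\times\begin{cases}n^{-1/4},&p<2/3,\\ n^{-1/4}\log n,&p=2/3,\\ \gamma_n^{1-p/2},&2/3<p<2,\\ \log n,&p=2,\\ (n\epsilon)^{1/2-1/p},&p>2.\end{cases}
\]
In every case $D^2\le Cn\epsilon^3$, which proves \eqref{eq:layer}.

The retained layers contribute at most $C\epsilon\sum_l2^{l(1-s/2)}$ to $E|\hat\mu-\mu_y|$. The sum is bounded if $s>2$. If $s=2$ it has $O(\log n)$ terms, each equal to one. Let $l_0$ be the first omitted layer. The omitted layers contribute at most
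\[
C\sum_{l\ge l_0}2^l\rho_l\le C2^{l_0}\rho_{l_0}\le C\sqrt{\rho_{l_0}}\le C\epsilon .
\]
This proves the theorem.\hfill$\square$

\subsection{Proof of Theorem 3}

We prove three lower bounds. The first is $cN^{-1/2}$, for every nonempty $\G$. The second is $cN^{-1/(1+p)}$, for $p$-rich classes with $p\ge2$. The third is $c\gamma_N^{4/3}$, for $\G_p$ with $2/3<p<2$. By Lemma \ref{lem:class}, they imply the theorem.

\medskip\noindent\emph{Step 1: the bound $N^{-1/2}$.}
Fix the covariates and $g_0$, let the units participate independently, and draw the outcomes as independent fair signs. With probability tending to one, at least $N/(2W)$ outcomes are unobserved. Given the data, their sum is then symmetric with mean absolute value at least $c\sqrt N$. The Bayes risk is thus at least $cN^{-1/2}$.

\medskip\noindent\emph{Step 2: reduction to two priors.}
For the other bounds we compare two mixtures, as in \citet{R09}. Form $k=\lfloor N/(2L)\rfloor$ cells, where $L=o(N)$. Their parameters $\vartheta_1,\dots,\vartheta_k$ have marginal law $\nu_+$ under one prior and $\nu_-$ under the other. Given the parameters, generate the cells independently. The remaining units have $y_i=0$, participate independently, and lie at a point where $g_0$ has a fixed value. We shall ensure that some $g_0\in\G$ takes the value $g_e$ on cell $e$ for every $e$. Given the parameters, population and matchings, the resulting distribution then belongs to $\mathcal M_N(\G)$.

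Estimating $\mu_y$ is equivalent to estimating $\Xi=\mu_y-2N^{-1}\sum_iR_iy_i$, because the subtracted term is observed. By Lemma \ref{lem:cell}(b), $E_\pm\Xi=\mp\delta$, where $\delta=2Lk\delta_0/N\ge c/L$. The couples are independent given the parameters and matchings, so
\begin{equation}\label{eq:var}
\Var_\pm(\Xi)\le\frac2N+\Var_\pm\Big\{\frac1k\sum_e\tau(\vartheta_e)\Big\}.
\end{equation}
Suppose that this variance is $o(L^{-2})$ and that the two laws $\mathbb P_\pm$ of the data are within $1/2$ in total variation. Any estimator $\tilde\Xi$ then satisfies $\mathbb P_+(\tilde\Xi\ge0)+\mathbb P_-(\tilde\Xi<0)\ge1/2$. By Chebyshev's inequality, $\Xi$ is within $\delta/2$ of its mean with probability $1-o(1)$. One of the two Bayes risks is therefore at least $\{1/4-o(1)\}\delta/2\ge c/L$. It remains to arrange these two properties.

\medskip\noindent\emph{Step 3: $p$-rich classes with $p\ge2$.}
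Take $L=\lceil C_1N^{1/(1+p)}\rceil$ and $a=1/L$. Then $k+1\le N/L\le C_1^{-1-p}a^{-p}$. For large $C_1$, richness provides a separate point for each cell and one for the remaining units, where we set $g_0=0$. Draw the $\vartheta_e$ independently from $\nu_\pm$. Lemma \ref{lem:cell}(a) gives $\mathbb P_+=\mathbb P_-$. The right side of \eqref{eq:var} is at most $2/N+a^2/k=o(L^{-2})$. The risk is therefore at least $cN^{-1/(1+p)}$.

\medskip\noindent\emph{Step 4: the class $\G_p$ with $2/3<p<2$.}
Take $a=c_1\gamma_N$ and $L=\lceil a^{-4/3}\rceil$, where $c_1$ is a small constant. For large $N$ we have $La^2\le1\le La$. There are now too many cells for their scores to be independent. We use the second moment method, as for planted partitions \citep{MNS}, to show that the data cannot reveal this.

Choose $H\asymp a^{-p}$ and points $u_0,\dots,u_H$ at which $\mathcal H_1^{1/p}([0,1],1)$ realizes all values in $[-a,a]$. Let $U_1,\dots,U_H,V_1,\dots,V_H$ be independent and uniform on $[-a,a]$. Choose $f_1,f_2$ with $f_1(u_i)=U_i$, $f_2(u_j)=V_j$ and $f_1(u_0)=f_2(u_0)=0$. With $\Lambda(v)=||v|-a|$, put $g_0(x)=\Lambda\{f_1(x_1)+f_2(x_2)\}$, which belongs to $\G_p$.

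Place the cells independently and uniformly at the $H^2$ points $(u_i,u_j)$ with $i,j\ge1$. Place the remaining units at $(u_0,u_0)$. Let $g_e$ be the value of $g_0$ on cell $e$, and draw the pairs $(t_e,\xi_e)$ independently from $\nu_\pm(\cdot\mid g_e)$.

On $[-2a,2a]$, the function $\Lambda$ is a triangular wave of period $2a$. Hence $g_{ij}=\Lambda(U_i+V_j)$ is uniform on $[0,a]$ given $U_i$, and also given $V_j$. It follows that each $\vartheta_e$ has law $\nu_\pm$, and that two cells at different locations have independent parameters. Since $N\asymp a^{-2-p}$, inequality \eqref{eq:var} gives
\[
L^2\Var_\pm(\Xi)\le L^2\Big(\frac2N+\frac{a^2}k+\frac{a^2}{H^2}\Big)=O\big(a^{p-2/3}+a^p+a^{2p-2/3}\big)\to0 .
\]

Let $\mathbb P_0$ be the law with the same random locations and with independent cell data from $\bar F$. Fix a sign and put
\[
\Gamma(g,g')=\sum\frac{(F_g^\pm-\bar F)(F_{g'}^\pm-\bar F)}{\bar F}.
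\]
By Lemma \ref{lem:cell}(c), $|\Gamma|\le\varsigma:=Ca^{2/3}$. By Lemma \ref{lem:cell}(a), $\Gamma$ integrates to zero in each argument. Also
\[
\lambda:=k\varsigma/H\le CNa^{2+p}=Cc_1^{2+p},
\]
where $C$ does not depend on $c_1$. Choose $c_1$ so that $\lambda\le1/4$.

Let $(U',V')$ be an independent copy of $(U,V)$, with scores $g'_{ij}$. Given $(U,V)$, the cells and their locations are independent and identically distributed. Hence
\[
1+\chi^2(\mathbb P_\pm,\mathbb P_0)=E\Big(1+\frac1H\sum_i\zeta_i\Big)^k\le E\exp\Big(\frac kH\sum_i\zeta_i\Big),\qquad\zeta_i=\frac1H\sum_j\Gamma(g_{ij},g'_{ij}),
\]
where we used $\Gamma\ge-1$. Given $(V,V')$, the $\zeta_i$ are independent and identically distributed with mean zero, and $|k\zeta_i/H|\le\lambda\le1$. The inequality $e^v\le1+v+v^2$ for $|v|\le1$, followed by Jensen's inequality, bounds the right side by
\[
E\exp\Big\{\frac{k^2}HE(\zeta_1^2\mid V,V')\Big\}\le E\exp\Big(\frac{k^2}H\zeta_1^2\Big).
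\]
Given $(U_1,U_1')$, the variable $\zeta_1$ is an average of $H$ independent centred variables bounded by $\varsigma$. Hoeffding's lemma gives $Ee^{v\zeta_1}\le\exp\{v^2\varsigma^2/(2H)\}$ for all real $v$. Averaging this over $v\sim N(0,2k^2/H)$ yields
\[
E\exp(k^2\zeta_1^2/H)\le(1-2\lambda^2)^{-1/2}<5/4 .
\]
So $\chi^2(\mathbb P_\pm,\mathbb P_0)<1/4$, and each of $\mathbb P_\pm$ is within $1/4$ of $\mathbb P_0$ in total variation. Step 2 gives a risk of at least $c/L\ge c'\gamma_N^{4/3}$.\hfill$\square$

\end{document}
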